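# Hyperfiniteness determines which channels of bounded Kraus rank can be certified up to unitary corrections with O(1) queries to a dilation unitary and its inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arihara et al. showed that the fidelity of an unknown channel with the identity, optimized over unitary corrections, can be estimated with $O(1)$ queries to a Stinespring dilation unitary and its inverse. We study how far the identity can be replaced by other targets of bounded Kraus rank, with distance measured between Choi states. We prove that a family of such targets can be certified up to unitary corrections with $O(1)$ queries at every fixed accuracy if and only if it is *hyperfinite*, meaning that it approximately splits into blocks of bounded dimension. Without the inverse, every such target that is far from unitary needs $\Omega(\sqrt d)$ queries in dimension $d$. Even with the inverse, some $n$-qubit targets of Kraus rank two need $\Omega(2^{n/3}n^{-1/6})$ queries at constant accuracy. Estimation is more fragile than certification: the same exponential bound holds for estimating, to small constant error, the optimized fidelity with the channel that resets one qubit.

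*Introduction.—* A noisy device is often judged after the best unitary corrections have been applied before and after it, since calibration cannot remove what remains. These corrections have exponentially many parameters. Whether a device can be judged without finding them depends on how it is accessed.

**Definition 1 (Access models).** Let $\mathcal E$ be a channel on $\mathbb C^d$. A *dilation unitary* of $\mathcal E$ is a unitary $U$ on $\mathbb C^d\otimes\mathbb C^m$ with $\mathcal E(\rho)=\operatorname{Tr}_E[U(\rho\otimes|0\rangle\langle0|)U^\dagger]$. We consider queries to $U$ and $U^\dagger$, forward queries to $U$ alone, and black-box queries to $\mathcal E$. Algorithms may be adaptive and use quantum memory. They must succeed for every supplied dilation.

Arihara, Yoshida, Isogai, Taranto and Murao [1] estimate the optimal average gate fidelity (OAGF) with $O(1)$ queries to $U$ and $U^\dagger$. Using a pair of rank-two channels, they also prove that forward access needs $\Omega(\sqrt d)$ queries. Earlier work treats certification in fixed bases [2, 3], unitarity estimation [4], and the value of time reversal for learners without quantum memory [5]. The algorithm of Ref. [1] relies on a formula, special to unitary targets, that turns the optimization over corrections into a trace norm. This raises the question:

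> *To which target channels does the constant-query advantage of a dilation unitary and its inverse extend?*

Our answer has two precedents. For bounded-degree graphs, every hyperfinite property is testable [6], and every infinite testable property has an infinite hyperfinite subproperty [7]. For von Neumann algebras with matrix approximations, the theorems of Connes [8] and Jung [9] link hyperfiniteness to the uniqueness of those approximations up to unitary conjugation. These results do not involve quantum queries or an unknown environment.

*Main Results.—* Call $\mathcal V\circ\mathcal F\circ\mathcal W$, with $\mathcal V,\mathcal W$ unitary channels, *equivalent* to $\mathcal F$. Let $F$ be the squared Uhlmann fidelity of normalized Choi states, and set

$$F_{\rm opt}(\mathcal E,\mathcal F)=\max_{\mathcal V,\mathcal W}F(\mathcal E,\mathcal V\circ\mathcal F\circ\mathcal W),\qquad D=\sqrt{2-2\sqrt{F_{\rm opt}}}.$$

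Then $D$ is a metric on equivalence classes. With $\mathcal I$ the identity channel, the OAGF equals $(dF_{\rm opt}(\mathcal E,\mathcal I)+1)/(d+1)$.

**Task 1 (Certification up to unitary corrections).** We are given a description of a target $\mathcal F$ and access to a channel $\mathcal E$ of the same dimension and arbitrary Kraus rank. With probability at least $2/3$, accept if $D(\mathcal E,\mathcal F)=0$ and reject if $D(\mathcal E,\mathcal F)\ge\epsilon$.

Let $t_\epsilon(\mathcal F)$ be the least number of queries to $U$ and $U^\dagger$ that solves Task 1.

**Definition 2 (Hyperfinite channels).** Let $s_\eta(\mathcal F)$ be the least $s$ for which there are projective measurements $\{P_x\}$ and $\{Q_x\}$, with all ranks at most $s$, such that

$$\frac1d\sum_x\operatorname{Tr}[Q_x\mathcal F(P_x)]\ge1-\eta .$$

A family $\mathfrak F$ of channels, in any dimensions, is *hyperfinite* if $\sup_{\mathcal F\in\mathfrak F}s_\eta(\mathcal F)<\infty$ for every $\eta>0$.

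Thus a random input leaves its block with probability at most $\eta$. The family $\mathcal N\otimes\mathcal I$ is hyperfinite for any fixed $\mathcal N$. So are mixtures of the identity, clock and shift operators, with intervals as blocks. Quantum expanders of growing dimension are not: for a unital channel with second singular value $\lambda<1$, the sum above is at most $\lambda+s/d$.

**Theorem 1 (Characterization with inverse access).** Let $\mathfrak F$ be a family of channels of Kraus rank at most $r$. Then $\sup_{\mathcal F\in\mathfrak F}t_\epsilon(\mathcal F)<\infty$ for every $\epsilon>0$ if and only if $\mathfrak F$ is hyperfinite.

Without the inverse, only nearly unitary targets remain easy.

**Theorem 2 (Forward access).** Let $\mathcal F$ have Kraus rank at most $r$. With constants depending only on $r$ and $\epsilon$:

1. If $D(\mathcal F,\mathcal I)\le\epsilon/4$, then $O(1)$ black-box queries solve Task 1.
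2. If $D(\mathcal F,\mathcal I)\ge5\epsilon$, then Task 1 needs $\Omega(\sqrt d)$ forward queries, and hence as many black-box queries.

The separation of Ref. [1] therefore occurs for *every* hyperfinite family of bounded Kraus rank that stays far from unitary. This includes $\mathcal N\otimes\mathcal I$ for every nonunitary $\mathcal N$.

**Theorem 3 (Exponential lower bound with inverse access).** There is an absolute constant $\epsilon_0>0$ such that:

1. For every large power of two $s$, some target of Kraus rank two with $s_0(\mathcal F)\le s$ has $t_{\epsilon_0}(\mathcal F)=2^{\Omega(s^2)}$.
2. For every large $n$, some $n$-qubit target of Kraus rank two has $t_{\epsilon_0}(\mathcal F)=\Omega(2^{n/3}n^{-1/6})$.

*Proof sketches.* Forward and inverse queries measure traces of words in the operators $K_aK_b^\dagger$, where the $K_a$ are Kraus operators, up to a rotation of the environment. For hyperfinite targets, these traces determine the channel up to equivalence. Conversely, a twirled $q$-query algorithm accepts with a probability that is a continuous function of finitely many traces, uniformly over algorithms and large dimensions. Any values of these traces are nearly attained by a channel with bounded blocks, which must then be close to the target.

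Forward queries reveal only the Choi spectrum, which never determines a nonunitary channel. Theorem 3 embeds the collision problem in a direct sum of many well-separated blocks. Full proofs are in the Supplemental Material.

*Hardness of estimation.—* Let $\mathcal R_n$ reset the first of $n$ qubits to $|0\rangle$. It has Kraus rank two and blocks of dimension two, so it can be certified with $O(1)$ queries. The estimation theorem of Ref. [1] nevertheless fails for this target.

**Theorem 4.** There are absolute constants $\epsilon_1>0$ and $r_1$ such that estimating $F_{\rm opt}(\mathcal E,\mathcal R_n)$ to additive error $\epsilon_1$, with probability $2/3$, needs $\Omega(2^{n/3}n^{-1/6})$ queries to $U$ and $U^\dagger$. This holds even if $\mathcal E$ has Kraus rank at most $r_1$.

*Discussion.—* Among targets of bounded Kraus rank, the inverse enlarges the class certifiable with $O(1)$ queries from the nearly unitary channels to exactly the hyperfinite ones. The lower bounds in Theorems 1, 3 and 4 persist, with the same proofs, if $U^{\mathsf T}$, $\overline U$ and controlled queries are also supplied.

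The bounds in Theorem 1 come from compactness and are not explicit. For a general non-hyperfinite family we prove unbounded cost, with no growth rate. We do not classify targets of unbounded Kraus rank. We also leave open whether Theorem 4 extends to every nonunitary $\mathcal N\otimes\mathcal I$.

# Supplemental Material

## SI. Notation and definitions

We write $\operatorname{tr}$ for the normalized trace and $\operatorname{tr}_S$ for the normalized partial trace over the system. We set $\|X\|_2^2=\operatorname{tr}X^\dagger X$, and $\|X\|$ is the operator norm. For a dilation $U$, put

$$J=U(I\otimes|0\rangle)=\sum_aK_a\otimes|a\rangle,\qquad \Pi=JJ^\dagger,\qquad G=\operatorname{tr}_S\Pi .$$

One query prepares the state $G$. Its nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of the Choi state. By Uhlmann's theorem,

$$D(\mathcal E,\mathcal F)^2=\min\sum_a\|K_a-K'_a\|_2^2. \tag{S1}$$

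Here $K$ is a fixed Kraus tuple of $\mathcal F$, padded with zeros, and $K'$ ranges over Kraus tuples of channels equivalent to $\mathcal E$. We also have

$$\lambda_1^2\le F_{\rm opt}(\mathcal E,\mathcal I)\le\lambda_1. \tag{S2}$$

The upper bound holds because unitary channels have pure Choi states. For the lower bound, take $G$ diagonal and use $\max_W|\operatorname{tr}WK_1|=\operatorname{tr}|K_1|\ge\operatorname{tr}K_1^\dagger K_1$.

For measurements as in Definition 2, the map $K\mapsto\hat K=\sum_xQ_xKP_x$ is an orthogonal projection and does not increase the operator norm. It satisfies

$$\sum_a\|K_a-\hat K_a\|_2^2=1-\sum_x\operatorname{tr}[Q_x\mathcal F(P_x)]. \tag{S3}$$

We use concentration of Haar measure [10] in the following form. If $\phi:\mathbb U(k)\to\mathbb R$, with $k\ge3$, is $\ell$-Lipschitz for the unnormalized Hilbert–Schmidt norm, then $\Pr[|\phi-\mathbb E\phi|\ge x]\le2e^{-ckx^2/\ell^2}$ for an absolute $c>0$.

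## SII. Query upper bound for hyperfinite targets

On $j$ copies of the environment, define the contraction

$$T_j=\operatorname{tr}_S(\Pi_{SE_1}\cdots\Pi_{SE_j}).$$

Its entries are $\operatorname{tr}(X_{a_1b_1}\cdots X_{a_jb_j})$, where $X_{ab}=K_aK_b^\dagger$. For $k=j_1+\dots+j_l$ and a permutation $\pi$ of the $k$ copies, we call

$$\operatorname{Tr}\big[G^{\otimes k}\,\pi\,(T_{j_1}\otimes\cdots\otimes T_{j_l})\big] \tag{S4}$$

an *invariant*. There are countably many. Each depends only on the equivalence class of the channel.

*Proof of Theorem 1, sufficiency.* Fix $\epsilon$. There are finitely many invariants and a $\zeta>0$ such that agreement within $\zeta$ on them implies $D(\mathcal E,\mathcal F)<\epsilon$, for all $\mathcal F\in\mathfrak F$ and all $\mathcal E$. Otherwise, counterexamples for the first $n$ invariants and $\zeta=1/n$ would contradict Lemma S2 below.

Estimate these invariants of $\mathcal E$ within $\zeta/3$ using Lemma S1. Accept if all estimates lie within $\zeta/2$ of the values for $\mathcal F$. ∎

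### Supporting lemmas

**Lemma S1.** Each invariant can be estimated to any fixed accuracy and confidence with a number of queries independent of $d$ and $m$.

*Proof.* Prepare $l$ maximally mixed systems and $k$ copies of $G$. The invariant is the expectation of $\pi$ times a product of $k$ projectors $\Pi$. Write $\Pi=(I+R)/2$, where

$$R=U\big(I\otimes(2|0\rangle\langle0|-I)\big)U^\dagger .$$

Replace each projector by $I$ or $R$ uniformly at random, and run the Hadamard test on the resulting unitary. Controlling $R$ only requires controlling its known middle factor. This gives bounded unbiased estimators of the real and imaginary parts, using at most $3k$ queries each. ∎

**Lemma S2 (Rigidity).** Let $\mathcal F_n$ belong to a hyperfinite family of Kraus rank at most $r$. Let $\mathcal E_n$ be any channel of the same dimension $d_n$. If the difference of each invariant tends to zero, then $\liminf_nD(\mathcal E_n,\mathcal F_n)=0$.

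*Proof.* Primes refer to $\mathcal E_n$, and we pass to subsequences freely. Give $\mathcal F_n$ the environment $\mathbb C^r$, regarded as a subspace of the environment of $\mathcal E_n$. Take $G_n$ and $G'_n$ diagonal with decreasing entries.

*Step 1. Aligning the environments.* Assume the $a$th eigenvalues converge to $\lambda_a$ and $\lambda'_a$ for every $a$. Since $T_1=G$, each $\operatorname{Tr}G^{2k}$ is an invariant. The $a$th eigenvalue is at most $1/a$, so dominated convergence gives $\sum_a\lambda_a^{2k}=\sum_a(\lambda'_a)^{2k}$ for all $k\ge1$. Thus $\lambda=\lambda'$, and the weight of $G'_n$ outside $\mathbb C^r$ tends to zero.

Deleting that part of $G'_n$ changes (S4) by at most $k$ times its weight. We may therefore restrict all indices to $\mathbb C^r$. Let $T_j,T'_j$ now denote the limits of the restricted tensors, and let $G=T_1$, $G'=T'_1$. Put

$$\tilde T_j=(G^{1/2})^{\otimes j}\,T_j\,(G^{1/2})^{\otimes j},$$

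and define $\tilde T'_j$ likewise.

The operators $\bigotimes_i\tilde T_{j_i}$ and $\bigotimes_i\tilde T'_{j_i}$ have the same trace against every permutation. By Schur–Weyl duality, they have the same average under conjugation by $c^{\otimes k}$ for Haar-random $c\in\mathbb U(r)$. The complex conjugate of an entry of $\tilde T_j$ is another entry. Hence the uniform measures on the $\mathbb U(r)$-orbits of the sequences $(\tilde T_j)_j$ and $(\tilde T'_j)_j$ have the same moments. By Stone–Weierstrass the measures coincide, and so do the orbits.

After rotating the environment of $\mathcal E_n$, we thus have $\tilde T_j=\tilde T'_j$ for all $j$. The case $j=1$ gives $G=G'$. Entries of $T_j$ and $T'_j$ with all indices in the support of $G$ then agree. The other entries vanish, because $\|K_a\|_2^2$ and $\|K'_a\|_2^2$ tend to $G_{aa}$. So $T_j=T'_j$ for all $j$.

*Step 2. Aligning the outputs.* Let $\mathcal M$ be a tracial ultraproduct of the algebras $M_{d_n}$, which is a finite factor. The tuples $(X_{ab})$ and $(X'_{ab})$, for $a,b\le r$, have the same $*$-moments in $\mathcal M$. Let $\mathcal A$ be the unital von Neumann algebra generated by the first tuple. Then $X_{ab}\mapsto X'_{ab}$ extends to a trace-preserving embedding $\mathcal A\to\mathcal M$.

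Fix $\eta>0$. By (S3), each $K_aK_b^\dagger$ is within $2\sqrt\eta$ of the contraction $\hat K_a\hat K_b^\dagger$ in $\|\cdot\|_2$. The latter is block diagonal, with blocks of size at most some $s$ independent of $n$.

For each $k\le s$, fix a finite $\sqrt\eta$-net of $r^2$-tuples of $k\times k$ contractions, and round every block to it. The rounded tuple lies in a representation of one fixed finite-dimensional algebra, which has a summand $M_k$ for each net point. Therefore $\mathcal M$ has a finite-dimensional unital subalgebra $\mathcal B_\eta$ containing contractions within $3\sqrt\eta$ of all the $X_{ab}$.

Consider the trace-preserving conditional expectations $\mathcal A\to\mathcal B_\eta\to\mathcal A$. As $\eta\to0$, their composite tends to the identity in $\|\cdot\|_2$ on each polynomial in the $X_{ab}$, and hence on each element of $\mathcal A$. Thus $\mathcal A$ is semidiscrete.

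Connes' theorem [8] states that a semidiscrete von Neumann algebra with separable predual is approximately finite dimensional. So for each $\zeta>0$, some finite-dimensional unital subalgebra of $\mathcal A$ itself contains all the $X_{ab}$ up to error $\zeta$ in $\|\cdot\|_2$. Two trace-preserving embeddings of a finite-dimensional algebra into a finite factor are unitarily conjugate. Lifting the conjugating unitary gives unitaries $V=V_n$ such that, for infinitely many $n$,

$$\|VX_{ab}V^\dagger-X'_{ab}\|_2\le3\zeta\qquad(a,b\le r).$$

*Step 3. Aligning the inputs.* The matrix $Y=J'^\dagger(V\otimes I)J$ is a contraction, so

$$\sqrt{F_{\rm opt}}\ \ge\ \max_W|\operatorname{tr}YW|\ \ge\ \operatorname{tr}Y^\dagger Y=\sum_{a,b\le r}\operatorname{tr}(X'_{ab}VX_{ba}V^\dagger)\ \ge\ 1-3r^2\zeta .$$

The last step uses $\sum_{a,b}\operatorname{tr}(X_{ab}X_{ba})=1$. Since $\zeta$ is arbitrary, the lemma follows. ∎

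## SIII. Query lower bound for non-hyperfinite targets

We combine a compactness observation, due to Alon in the case of graphs [11], with the invariant polynomial method for unitary oracles [12].

*Proof of Theorem 1, necessity.* Suppose $t_\epsilon(\mathcal F)\le q$. We bound $s_{\epsilon^2}(\mathcal F)$ in terms of $q$ and $r$ alone.

For a unitary $U$ on $\mathbb C^k\otimes\mathbb C^r$ with $k\times k$ blocks $U_{ab}$, let $\mu(U)$ list the normalized traces of all words of length at most $2q$ in the $U_{ab}$ and $U_{ab}^\dagger$. Let $\mathcal K$ be the closure of the set of these vectors, over all $k$ and $U$, with the maximum norm. It is compact.

Polynomials of degree at most $2q$, restricted to $\mathcal K$, form a finite-dimensional space, whose unit ball is equicontinuous. Hence there is $\zeta>0$ such that every such polynomial satisfies

$$|p(x)-p(y)|\le\tfrac15\sup_{\mathcal K}|p|\qquad\text{for }x,y\in\mathcal K\text{ at distance at most }2\zeta. \tag{S5}$$

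By compactness, there is $s$ such that the vectors arising from dimensions $k\le s$ are $\zeta$-dense in $\mathcal K$.

If $d<2s/\zeta$, then $s_{\epsilon^2}(\mathcal F)\le d$ is already bounded. Otherwise, take the direct sum of $\lfloor d/k\rfloor$ copies of a unitary with system dimension $k\le s$, padded with the identity. This changes $\mu$ by at most $2s/d\le\zeta$. So every point of $\mathcal K$ is within $2\zeta$ of some $\mu(U')$, where $U'$ has system dimension $d$ and is block diagonal on the system, with blocks of size at most $s$.

The tester's acceptance probability is a polynomial of degree at most $2q$ in the entries of $U$ and $\overline U$. Average it over $U\mapsto(V\otimes I)U(V^\dagger\otimes I)$ for Haar-random $V$. A conjugation-invariant polynomial of matrices is a linear combination of products of traces of words, with total length at most its degree [13]. The average therefore equals $p(\mu(U))$ for some $p$ of degree at most $2q$.

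The coefficients of $p$ may depend arbitrarily on $d$ and $\mathcal F$. However, $|p|\le1$ on a $2\zeta$-dense subset of $\mathcal K$, so (S5) gives $\sup_{\mathcal K}|p|\le5/4$. The right side of (S5) is thus at most $1/4$.

Let $U$ dilate $\mathcal F$, so that $p(\mu(U))\ge2/3$. Choose a block-diagonal $U'$ as above with $\mu(U')$ within $2\zeta$ of $\mu(U)$. Then $p(\mu(U'))\ge5/12>1/3$. By soundness, the channel of $U'$ is at distance less than $\epsilon$ from $\mathcal F$. All its Kraus tuples are block diagonal, so (S1) and (S3) give $s_{\epsilon^2}(\mathcal F)\le s$. ∎

## SIV. Query lower bound with forward access

For a unitary $C$ on $\mathbb C^d\otimes\mathbb C^m$, let $\Gamma(C)$ be the Gram matrix of its $m^2$ blocks, with entries $\operatorname{tr}(C_{ab}^\dagger C_{a'b'})$. Its *twirl* is $(V_1\otimes I)C(V_2\otimes I)$, where $V_1,V_2$ are independent Haar unitaries fixed across queries.

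*Proof of Theorem 2.* For part 1, (S2) and $\lambda_1^2\le\operatorname{Tr}G^2\le\lambda_1$ give

$$1-2D(\mathcal E,\mathcal I)^2\le\operatorname{Tr}G^2\le1-\tfrac12D(\mathcal E,\mathcal I)^2 .$$

The Choi purity is thus at least $1-\epsilon^2/8$ when we must accept, and at most $1-9\epsilon^2/32$ when we must reject. SWAP tests decide between these cases.

For part 2, let $\lambda_1\ge\dots\ge\lambda_r$ be the Choi spectrum of $\mathcal F$. By (S2),

$$1-\lambda_1\ge\tfrac12\big(1-F_{\rm opt}(\mathcal F,\mathcal I)\big)\ge\tfrac{25}4\epsilon^2 .$$

Let $\mathcal E_1$ have Kraus operators $\sqrt{\lambda_a}\,w_a$, with pairwise orthogonal unitaries $w_a$. For $\mathcal E_2$, split the input into orthogonal subspaces of dimensions $d_a$ with $|d_a-\lambda_ad|<1$. Its $a$th Kraus operator maps the $a$th subspace isometrically onto the span of the first $d_a$ basis vectors.

The channel $\mathcal E_1$ is unital, while $\mathcal E_2(I)$ has rank at most $\lambda_1d+1$. Monotonicity of fidelity gives $F_{\rm opt}(\mathcal E_1,\mathcal E_2)\le\lambda_1+1/d$. Since $D^2\ge1-F_{\rm opt}$, we get $D(\mathcal E_1,\mathcal E_2)\ge2\epsilon$ for large $d$. One of the two channels is therefore at distance at least $\epsilon$ from $\mathcal F$.

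All three channels have dilations $C_0$ with $m=r$ and $G=\operatorname{diag}(\lambda)+O(1/d)$. Replace each $C_0$ by $C=C_0(I\oplus W)$, with $W$ Haar-random on $\mathbb C^d\otimes|0\rangle^\perp$. This leaves the channel unchanged. The entries of $\Gamma(C)$ are those of the map $\sigma\mapsto\operatorname{tr}_S[C(I\otimes\sigma)C^\dagger]$, whose expectation is

$$\sigma\mapsto\sigma_{00}\,G+(\operatorname{Tr}\sigma-\sigma_{00})\,\frac{I-G}{r-1}.$$

Each entry is $2d^{-1/2}$-Lipschitz in $W$. By concentration, we can fix the three dilations so that their Gram matrices agree within $O(1/d)$. A tester must distinguish the twirls of two of them, so Lemma S3 gives $t=\Omega(\sqrt d)$. ∎

The next lemma extends the argument of Ref. [1] from one pair of dilations to arbitrary ones. Its recording registers follow Ref. [14].

**Lemma S3.** If $\|\Gamma(C)-\Gamma(C')\|\le\delta$, then $t$ forward queries distinguish the twirls of $C$ and $C'$ with advantage $O_m(t^2/d+t\sqrt\delta)$.

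*Proof.* Put $\kappa=m^6e^{2m}$. We may assume $t^2\le d/\kappa$ and that the algorithm is purified, with acceptance projector $M$.

For a homogeneous polynomial $f$ of degree $t$ in the entries of $V$, the mean of $|f(V)|^2$ changes by a factor $1+O(t^2/d)$ when Haar $V$ is replaced by a matrix of independent complex Gaussians of variance $1/d$ [15]. Make this replacement for $V_1$ and $V_2$.

Write $C=\sum_\alpha C_\alpha\otimes e_\alpha$ and $|C_\alpha\rangle\!\rangle=d^{-1/2}\sum_y|y\rangle\otimes C_\alpha|y\rangle$. Then $T=\sum_\alpha e_\alpha\otimes|C_\alpha\rangle\!\rangle$ is an isometry from $E$ to $E\mathsf Y\mathsf Y'$. Let $\psi$ be the final state when query $i$ is replaced by the following isometry:

- move the system input to a record register $\mathsf X_i$;
- apply $T$, creating $\mathsf Y_i\mathsf Y'_i$;
- return a system maximally entangled with a new register $\mathsf Z_i$.

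By Wick's formula, the Gaussian acceptance value is

$$\sum_{\sigma,\tau\in S_t}\langle\psi|M\,\sigma_{\mathsf{XY}}\,\tau_{\mathsf Y'\mathsf Z}|\psi\rangle=\sum_{\tau\in S_t}\langle\tilde\psi|M\,\tau_{\mathsf Y'\mathsf Z}|\tilde\psi\rangle,\qquad\tilde\psi=\mathcal S_t^{1/2}\psi, \tag{S6}$$

where $\mathcal S_t$ is the sum of all permutations of the $t$ complete records.

If query $i$ uses an arbitrary linear map $T^{(i)}$ in place of $T$, then

$$\|\tilde\psi\|^2\le\prod_{i=1}^t\Big(1+\frac{i-1}d\Big)\|T^{(i)}\|^2\le2\prod_i\|T^{(i)}\|^2. \tag{S7}$$

Indeed, $\mathcal S_i=\mathcal S_{i-1}^{1/2}\big(1+\sum_{k<i}(k\,i)\big)\mathcal S_{i-1}^{1/2}$. Just after query $i$, each transposition $(k\,i)$ contributes at most $1/d$ times the squared norm, because $\mathsf Z_i$ is maximally entangled with the system.

The term $\tau=1$ in (S6) is unchanged by applying a common isometry to every pair $\mathsf Y_i\mathsf Y'_i$. In that term we may therefore replace the vectors $|C_{ab}\rangle\!\rangle$ by the columns of $\sqrt{\Gamma(C)}$. Since $\|\sqrt{\Gamma(C)}-\sqrt{\Gamma(C')}\|\le\sqrt\delta$, telescoping with (S7) shows that this term differs by $O_m(t\sqrt\delta)$ between $C$ and $C'$.

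For the other terms, use the operator Schmidt decomposition of $C$. The $e_\alpha$ are then Hilbert–Schmidt orthonormal, so $\sum_\alpha e_\alpha^\dagger e_\alpha\le mI$. The $C_\alpha$ are nonzero and orthogonal, with $\|C_\alpha\|\le\sqrt m$.

Suppose $\tau$ moves $j$ positions and is a product of $|\tau|$ transpositions and no fewer. Then $j\le2|\tau|$. On the registers $\mathsf Y\mathsf Y'$ at those positions, expand

$$\tilde\psi=\sum_{\vec\alpha}|C_{\vec\alpha}\rangle\!\rangle\otimes\phi_{\vec\alpha}.$$

With $\Lambda=\sum_\alpha|C_\alpha\rangle\!\rangle\langle\!\langle C_\alpha|/\|C_\alpha\|_2^4$, we have $\sum_{\vec\alpha}\|\phi_{\vec\alpha}\|^2=\langle\tilde\psi|\Lambda^{\otimes j}|\tilde\psi\rangle$. Apply (S7) to $(1+z\Lambda)^{1/2}T$ with $z=j/t$. The symmetry of $\tilde\psi$ gives

$$\binom tjz^j\sum_{\vec\alpha}\|\phi_{\vec\alpha}\|^2\le\langle\tilde\psi|(1+z\Lambda)^{\otimes t}|\tilde\psi\rangle\le2(1+zm)^t\le2e^{jm},$$

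and $\binom tjz^j\ge1$.

Each matrix element $\langle\!\langle C_{\vec\beta}|\tau_{\mathsf Y'}|C_{\vec\alpha}\rangle\!\rangle$ is $d^{-j}$ times a product of $j-|\tau|$ traces, so its modulus is at most $m^jd^{-|\tau|}$. There are at most $m^{2j}$ strings $\vec\alpha$. By Cauchy–Schwarz, the $\tau$ term of (S6) is at most $2m^{3j}e^{jm}d^{-|\tau|}\le2(\kappa/d)^{|\tau|}$ in modulus. Finally,

$$\sum_{\tau\ne1}(\kappa/d)^{|\tau|}=\prod_{i<t}(1+i\kappa/d)-1=O_m(t^2/d).\qquad∎$$

## SV. Exponential lower bounds with inverse access

We use the collision lower bound [18]. For fixed $k\ge2$ dividing $L$, distinguishing one-to-one from $k$-to-one functions $f:[L]\to[L]$ needs $\Omega(L^{1/3})$ quantum queries.

For known unitaries $C_{x,y}$, a query to $\sum_x|x\rangle\langle x|\otimes C_{x,f(x)}$ or its inverse costs two queries to $f$. All implied constants in this section are absolute.

### Hard instance

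The following packing is a variant of Pisier's separated families of quantum expanders [16].

**Lemma S4.** There is $c>0$ with the following property. For every large $s$ divisible by four, there are at least $e^{cs^2}$ contractions $N_x\in M_s$ such that

$$\|N_xT-TN_y\|_2+\|N_x^\dagger T-TN_y^\dagger\|_2\ge c\|T\|_2 \tag{S8}$$

whenever $x\ne y$, and also whenever $x=y$ and $\operatorname{tr}T=0$.

*Proof.* Let $u_1,u_2$ be independent Haar unitaries of growing dimension. The uniform mixture of conjugations by $u_1^{\pm1},u_2^{\pm1}$ has second eigenvalue tending to $\sqrt3/2$ in probability [17]. We can therefore fix $u_1,u_2\in\mathbb U(s/4)$ with

$$\sum_{i=1,2}\|[u_i,A]\|_2^2\ge\tfrac25\|A\|_2^2\qquad\text{for all traceless }A.$$

By concentration, a $\|\cdot\|_2$-ball of radius one in $\mathbb U(s/4)$ has measure $e^{-\Omega(s^2)}$. A maximal packing thus gives $e^{\Omega(s^2)}$ unitaries $v_x$ with $\|v_x-v_y\|_2\ge1$ for $x\ne y$. Set $N_x=(H+iH_x)/7$, where

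$$H=\operatorname{diag}(I,2I,3I,4I),\qquad H_x=\begin{pmatrix}0&I&I&I\\ I&0&u_1&u_2\\ I&u_1^\dagger&0&v_x\\ I&u_2^\dagger&v_x^\dagger&0\end{pmatrix}.$$

Let $\xi$ be the left side of (S8). Then $[H,T]$ and $H_xT-TH_y$ have norm $O(\xi)$. The first fact makes the off-diagonal blocks of $T$ of size $O(\xi)$. The first block row of the second makes all diagonal blocks equal up to $O(\xi)$. The entries $u_1,u_2$ then give $T=aI+O(\xi)$ for a scalar $a$.

If $x\neq y$, the $(3,4)$ entry gives $|a|\,\|v_x-v_y\|_2=O(\xi)$. If $\operatorname{tr}T=0$, then $a=O(\xi)$ directly. In both cases $\|T\|_2=O(\xi)$. ∎

Take powers of two $s$ and $L\le e^{cs^2}$, and let $d=sL$. We prove lower bounds of $\Omega(L^{1/3})$. The largest allowed $L$ gives $2^{\Omega(s^2)}$. For $d=2^n$, choosing $s=\Theta(\sqrt n)$ gives $\Omega(2^{n/3}n^{-1/6})$.

### Proof of Theorem 3

Given $f$, put $N_f=\bigoplus_xN_{f(x)}$. Let $\mathcal E_f$ have Kraus operators

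$$K_0=(I+N_f^\dagger N_f)^{-1/2},\qquad K_1=N_fK_0.$$

It has a block-diagonal dilation that costs two queries to $f$. The target $\mathcal F$ is $\mathcal E_f$ for the identity function, and from now on $N,K_0,K_1$ refer to the target. If $f$ is one-to-one, then $D(\mathcal E_f,\mathcal F)=0$.

Suppose $f$ is two-to-one, and put $\delta=D(\mathcal E_f,\mathcal F)$. Every block of $\mathcal E_f$ occurs twice. Pauli operators on these multiplicity spaces therefore commute with all its Kraus operators. By (S1), there are anticommuting Hermitian unitaries $X,Z$ and unitaries $X',Z'$ with

$$\|XK_a-K_aX'\|_2\le2\delta,\qquad\|ZK_a-K_aZ'\|_2\le2\delta\qquad(a=0,1).$$

Now

$$[X,N]K_0=(XK_1-K_1X')-N(XK_0-K_0X')$$

and $\|K_0^{-1}\|\le\sqrt2$. Hence $[X,N]$ and $[X,N^\dagger]$ have norm $O(\delta)$.

Apply (S8) to each off-diagonal block of $X$ and to the traceless part of each diagonal block. It follows that $X$ is within $O(\delta)$ of the contraction $\bigoplus_x(\operatorname{tr}X_{xx})I_s$. The same holds for $Z$. These two contractions commute, so $2=\|[X,Z]\|_2=O(\delta)$.

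Thus $\delta\ge\epsilon_0$ for an absolute $\epsilon_0>0$, and certifying $\mathcal F$ solves the collision problem. ∎

### Proof of Theorem 4

*Step 1. The channel.* Put

$$B_y^+=I+N_y/20,\qquad B_y^-=-\big((B_y^+)^\dagger\big)^{-1}.$$

Then $\|B_y^\pm\mp I\|\le1/19$. Choose independent uniform signs $\sigma_x$, and let $B=\bigoplus_xB_{f(x)}^{\sigma_x}$.

On each block, the map $\rho\mapsto\rho+B\rho B^\dagger$ differs from $\rho\mapsto2\rho$ by a map of norm at most $1/8$. A Neumann series gives a block-diagonal Hermitian solution of

$$\rho+B\rho B^\dagger=I,\qquad I/3\le\rho\le I .$$

Define

$$Y_0=\rho^{1/2},\qquad Y_1=B\rho^{1/2},\qquad \Sigma=\sum_{a=0,1}Y_a^\dagger Y_a,\qquad A_a=\tfrac12Y_a\Sigma^{1/2}.$$

Since $\sum_aY_aY_a^\dagger=I$, we have $\operatorname{tr}\Sigma=1$ and $\Sigma\le2I$. Hence $\sum_aA_a^\dagger A_a=\Sigma^2/4\le I$.

Complete $A_0,A_1$ to a channel $\mathcal E$ with the $\ell$ further Kraus operators $\ell^{-1/2}w_i\sqrt{I-\Sigma^2/4}$. Here the $w_i$ are distinct Pauli operators on $\mathbb C^s$, and $\ell$ is a constant chosen below. Block $x$ of every Kraus operator depends only on $\sigma_x$ and $f(x)$. A dilation therefore again costs two queries to $f$.

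*Step 2. The fidelity.* The target has Kraus operators $R_a=|0\rangle\langle a|\otimes I$, which satisfy $R_aR_b^\dagger=\delta_{ab}|0\rangle\langle0|\otimes I$. Maximizing first over $W$ gives

$$h:=\max_{V,W}\operatorname{Re}\sum_{a=0,1}\operatorname{tr}(A_a^\dagger VR_aW)=\max_P\operatorname{tr}\sqrt{\textstyle\sum_aA_a^\dagger PA_a},$$

where $P$ ranges over projectors of rank $d/2$.

By Uhlmann's theorem, $\sqrt{F_{\rm opt}}$ is the same maximum with $A_0,A_1$ replaced by any two combinations of all the Kraus operators whose coefficient vectors are orthonormal. The coefficients of $A_0,A_1$ form a contraction, so by operator monotonicity of the square root they contribute at most $h$. The rest of each combination has $\|\cdot\|_2$ at most $\ell^{-1/2}$. Thus

$$h\le\sqrt{F_{\rm opt}(\mathcal E,\mathcal R_n)}\le h+\sqrt{2/\ell}. \tag{S9}$$

Write $P=(I+Z)/2$, with $Z$ a traceless Hermitian unitary, and put $\Delta_Z=Z+B^\dagger ZB$. Then

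$$\sum_aA_a^\dagger PA_a=\tfrac18\Sigma^{1/2}\Sigma_Z\Sigma^{1/2},\qquad\Sigma_Z=2\sum_aY_a^\dagger PY_a=\Sigma+\rho^{1/2}\Delta_Z\rho^{1/2}.$$

Both $\Sigma/d$ and $\Sigma_Z/d$ are states, and $\sqrt8\,h$ is the maximum of their root fidelity. Their trace distance lies between $\frac16\operatorname{tr}|\Delta_Z|$ and $\frac12\operatorname{tr}|\Delta_Z|$. With $\beta=\min_Z\operatorname{tr}|\Delta_Z|$, the Fuchs–van de Graaf inequalities give

$$1-\beta/2\le\sqrt8\,h\le1-\beta^2/72. \tag{S10}$$

*Step 3. One-to-one functions.* Let $B'=-(B^\dagger)^{-1}$, which is $B$ with every sign $\sigma_x$ reversed. Then $ZB-B'Z=(B^\dagger)^{-1}\Delta_Z$. Since $Z$ is a Hermitian unitary,

$$\|ZB^\dagger-B'^\dagger Z\|_2=\|ZB-B'Z\|_2\le2\|\Delta_Z\|_2 .$$

We bound each block $Z_{xx'}$ using the corresponding blocks of these two matrices.

- If $\sigma_x=\sigma_{x'}$, then $B_{x'}$ and $B'_x$ are within $1/19$ of $\pm I$ and $\mp I$, respectively. Hence $\|Z_{xx'}\|_2\le\|Z_{xx'}B_{x'}-B'_xZ_{xx'}\|_2$.
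- If $\sigma_x=-$ and $\sigma_{x'}=+$, then $B'_x=B^+_{f(x)}$ and $B_{x'}=B^+_{f(x')}$. Since $f(x)\ne f(x')$, (S8) applies.
- The remaining blocks are adjoints of those in the second case.

Summing squares gives $1=\|Z\|_2^2=O(\|\Delta_Z\|_2^2)$. Also $\|\Delta_Z\|\le3$, so $\|\Delta_Z\|_2^2\le3\operatorname{tr}|\Delta_Z|$. Therefore $\beta\ge\beta_0$ for an absolute $\beta_0>0$, whatever the signs.

*Step 4. $k$-to-one functions.* Within each fiber of $f$, pair as many indices of opposite sign as possible. The expected fraction of unpaired indices is at most $k^{-1/2}$. With probability at least $0.99$, this fraction is at most $100k^{-1/2}$.

Let $Z$ swap the two blocks of each pair, and let it be any traceless Hermitian unitary on each unpaired block. Because $(B_y^+)^\dagger B_y^-=-I$, the matrix $\Delta_Z$ vanishes on all pairs. Hence $\beta\le300k^{-1/2}$.

Choose the constants $k$, a power of two, and $\ell$ large in terms of $\beta_0$. Equations (S9) and (S10) then separate the values of $F_{\rm opt}(\mathcal E,\mathcal R_n)$ in Steps 3 and 4 by an absolute constant. An estimator with sufficiently small constant error $\epsilon_1$ solves the collision problem with bounded error, so it needs $\Omega(L^{1/3})$ queries. The channels used have Kraus rank at most $r_1=\ell+2$. ∎
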